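\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{exa}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\simplex}{\Delta^{k-1}}
\allowdisplaybreaks

\begin{document}
\title{The Price of Risk Aversion in\\ Minimax R\'enyi Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the class of all memoryless sources on $k$ letters, raising the order of the minimax R\'enyi redundancy from $1+\lambda\ge1$ to $1+\mu$ is known to cost $(k-1)[g(\lambda)-g(\mu)]+o(1)$ nats, where $g(\lambda)=\frac{1}{2\lambda}\ln(1+\lambda)$. We show that asymptotically no subclass pays more, provided that its expected letter counts all grow without bound or that its minimax regret exceeds $\frac{k-2}{2}\ln n$ by a diverging amount. For bounded subsets of the $d$-dimensional Gaussian location family, the bound holds with $d$ in place of $k-1$, has no remainder, and is tight. With no condition on the class or the blocklength, the minimax regret exceeds the minimax redundancy by at most $0.562\,(k-1)$ nats, a constant that cannot be lowered below $1/2$. It exceeds the minimax R\'enyi redundancy of order $1+\lambda>1$ by at most $(k-1)[g(\lambda)+\frac{5}{3\lambda}]$.
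\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{universal} lossless code for a class $\Theta$ of memoryless sources can be identified with a distribution $Q_{Y^n}$ on strings of length $n$. When the source has parameter $\theta$, the code spends $\ln (P_{Y^n|V=\theta}/Q_{Y^n})$ nats more than an informed code would.\footnote{Logarithms are natural throughout.} A designer who minimizes the mean of this excess obtains the minimax redundancy. One who minimizes its largest value obtains the minimax regret. Penalizing an exponential moment gives the intermediate criteria
\begin{align}
R_\lambda(\Theta,n)=\inf_{Q_{Y^n}}\sup_{\theta\in\Theta}D_{1+\lambda}(P_{Y^n|V=\theta}\|Q_{Y^n}),\label{eq:R}
\end{align}
where $D_{1+\lambda}$ is R\'enyi divergence and $\lambda$ measures aversion to risk. The redundancy is $R_0$ and the regret is $R_\infty$. The latter is given explicitly by Shtarkov's sum \cite{Shtarkov},
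\begin{align}
R_\infty(\Theta,n)=\ln\sum_{y^n}\sup_{\theta\in\Theta}P_{Y^n|V=\theta}(y^n).\label{eq:shtarkov}
\end{align}

Yagli, Altu\u{g} and Verd\'u \cite{YAV} studied \eqref{eq:R} for the whole simplex $\simplex$ of distributions on $k$ letters. Building on \cite{Sundaresan}, they identified it with the redundancy under Campbell's exponential cost \cite{Campbell}. For $\lambda\in(0,\infty)$ they proved that
\begin{align}
R_\lambda(\simplex,n)=\frac{k-1}{2}\ln\frac{n}{2\pi}+\ln\frac{\Gamma^k(1/2)}{\Gamma(k/2)}-(k-1)g(\lambda)+o(1),\label{eq:YAV}
\end{align}
where
\begin{align}
g(\lambda)=\frac{\ln(1+\lambda)}{2\lambda},\qquad g(0)=\frac12,\qquad g(\infty)=0.
\end{align}
The endpoints $\lambda=0$ and $\lambda=\infty$ of \eqref{eq:YAV} are due to Xie and Barron \cite{XB97,XB00}. Thus a designer who knows nothing about the source saves $(k-1)g(\lambda)$ nats, relative to the regret, by tolerating some risk.

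Can prior knowledge of the source make this saving larger? More generally, for $\lambda<\mu$ we call $R_\mu(\Theta,n)-R_\lambda(\Theta,n)$ the \emph{price of risk aversion} of $\Theta$, and we ask how large it can be. The price is nonnegative, because R\'enyi divergence is monotone in its order \cite{vEH}. Both of its terms decrease when $\Theta$ shrinks, so \eqref{eq:YAV} does not bound it for a subclass.

For regular parametric families, the redundancy and the regret are found separately by Laplace's method \cite{CB,Rissanen}, and they differ asymptotically by half the dimension. That method does not apply to a fractal class, or to one with structure at the scale $n^{-1/2}$. On infinite alphabets the price can be infinite \cite{BGG}. Among later works, \cite{Nakiboglu} establishes continuity and convexity properties in the order for general classes, and \cite{BG22} studies predictors that interpolate between mixtures and Shtarkov's code. Mourtada \cite{Mourtada} determines the regret and the redundancy of arbitrary Gaussian location classes, each up to a constant factor. Baniasadi \emph{et al.}\ \cite{BFBD} give finite-blocklength bounds on $R_0(\simplex,n)$, using the Jeffreys prior and \eqref{eq:shtarkov}. We know of no earlier sharp comparison between two orders that holds for arbitrary subclasses.

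We show that the dependence on $\lambda$ in \eqref{eq:YAV} is extremal. For all $-1<\lambda<\mu\le\infty$,
\begin{align}
R_\lambda(\Theta_n,n)\ge R_\mu(\Theta_n,n)-(k-1)[g(\lambda)-g(\mu)]-o(1).\label{eq:intro}
\end{align}
Here $\Theta_n$ is any sequence of classes whose expected letter counts tend to infinity, or whose regret exceeds $\frac{k-2}{2}\ln n$ by a diverging amount. No smoothness is assumed. For Gaussian location classes the inequality holds with no remainder. For classes that meet neither condition, and at finite $n$, we prove bounds for $\mu=\infty$ and $\lambda\ge0$ with somewhat larger constants, notably
\begin{align}
R_0(\Theta,n)\ge R_\infty(\Theta,n)-0.562\,(k-1)\qquad\text{for every $\Theta$ and $n$.}
\end{align}
All these bounds are proved by converting a code that is good at the lower order into one that is good at the higher order. The conversion is a random transformation that does not depend on the class.

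Section~\ref{sec:notation} fixes notation, Section~\ref{sec:results} states and discusses the theorems, and Section~\ref{sec:proofs} proves them. Auxiliary estimates are collected in the Appendices.

\section{Notation and Definitions}\label{sec:notation}

Let $k\ge2$. All classes are nonempty. If a random variable $X\ge0$ has a finite moment of some positive order, its power means are
\begin{align}
\|X\|_p=(\E X^p)^{1/p},\qquad \|X\|_0=\exp\E\ln X,\qquad \|X\|_{-\infty}=\operatorname{ess\,inf}X.
\end{align}
They are nondecreasing in $p$. For a probability mass function or density $P$, a finite measure $Q$, and $\lambda\in(-1,\infty]$, the \emph{R\'enyi divergence} is
\begin{align}
D_{1+\lambda}(P\|Q)=-\ln\left\|\frac{Q(Y)}{P(Y)}\right\|_{-\lambda},\qquad Y\sim P,\label{eq:D}
\end{align}
and $D=D_1$ is relative entropy. The divergence is nonincreasing in $Q$, and multiplying $Q$ by $a>0$ subtracts $\ln a$ from it. Hence $\exp R_\lambda(\Theta,n)$ is the infimal total mass of a measure whose divergence from every source in $\Theta$ is at most zero. Adding two such measures gives
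\begin{align}
\exp R_\lambda(\Theta\cup\Theta',n)\le\exp R_\lambda(\Theta,n)+\exp R_\lambda(\Theta',n).\label{eq:subadd}
\end{align}

Let $\cM_n=\{t\in\Z_+^k:\sum_it_i=n\}$ be the set of count vectors, and let
\begin{align}
P_\theta(t)=\binom{n}{t_1\cdots t_k}\prod_{i=1}^k\theta_i^{t_i},\qquad t\in\cM_n.
\end{align}
We write $P^{(l)}_\theta$ when the number of trials is $l$ rather than $n$. Passing from strings to counts cannot increase R\'enyi divergence \cite{vEH}, and spreading the mass of each count vector uniformly over its strings preserves it. We may therefore compute \eqref{eq:R} with $P_\theta$ and with distributions $Q$ on $\cM_n$. For a kernel $K$ on $\cM_n$, let $KQ(t)=\sum_sK(t|s)Q(s)$. Define
\begin{align}
\nu(t)=P_{t/n}(t),\qquad \rho(x,x')=2\Big(\sum_{i=1}^k\big(\sqrt{x_i}-\sqrt{x_i'}\big)^2\Big)^{1/2},\qquad m(\theta)=n\min_i\theta_i.
\end{align}
These are the maximized likelihood, a metric on $n\simplex$, and the smallest expected letter count. The harmonic numbers are $H_s=\sum_{j=1}^s1/j$, with $H_0=0$, and $\gamma$ is Euler's constant.

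Finally, $\phi_\delta$ is the density of $\mathcal N(0,\delta I_d)$, $\phi=\phi_1$, and $Z\sim\phi$. For a bounded set $A\subset\R^d$, the Gaussian counterpart of \eqref{eq:R} is
\begin{align}
G_\lambda(A)=\inf_u\sup_{x\in A}D_{1+\lambda}(\phi(\cdot-x)\|u),
\end{align}
where $u$ ranges over probability densities. We will use the identity
\begin{align}
\big\|\e^{|Z|^2/2}\big\|_{-\lambda}=\e^{d\,g(\lambda)},\qquad\lambda\in(-1,\infty].\label{eq:chi}
\end{align}

\section{Statement of the Results}\label{sec:results}

Theorem~\ref{thm:gauss} finds the largest price of risk aversion in the Gaussian location model, which is the local limit of the multinomial model. Theorem~\ref{thm:asym} carries the answer over to memoryless sources at large blocklengths. Theorem~\ref{thm:finite} treats all classes at all blocklengths.

\begin{thm}[\textit{Gaussian Location Classes}]\label{thm:gauss}
For $-1<\lambda<\mu\le\infty$ and every bounded $A\subset\R^d$,
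\begin{align}
G_\mu(A)-G_\lambda(A)\le d\,[g(\lambda)-g(\mu)].\label{eq:gauss}
\end{align}
Equality is approached by $A=[0,L]^d$ as $L\to\infty$.
\end{thm}

Equivalently, $G_\lambda(A)+d\,g(\lambda)$ is nonincreasing in $\lambda$. The proof recognizes \eqref{eq:gauss} as a consequence of Borell's reverse hypercontractive inequality \cite{Borell}. For $\mu=\infty$, the step needed is a form of Wang's Harnack inequality \cite{Wang}. Reverse hypercontractivity has been used to prove coding converses by Liu, van Handel and Verd\'u \cite{LvHV}, who also exploit the translation structure of the Gaussian semigroup.

\begin{exa}[\textit{Cutoff Rate of a Constellation}]
Let $A$ be a finite constellation for the channel with additive noise $Z$. By the equality of R\'enyi radius and R\'enyi capacity \cite{Csiszar,Nakiboglu}, $G_0(A)$ is its capacity and $G_{-1/2}(A)$ is its cutoff rate, each optimized over input distributions on $A$. Theorem~\ref{thm:gauss} gives
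\begin{align}
G_{-1/2}(A)\ge G_0(A)-\frac d2\ln\frac4\e.
\end{align}
So the familiar high-SNR gap of about $0.28$ bits per real dimension is never exceeded, whatever the constellation and the SNR.
\end{exa}

\begin{thm}[\textit{Extremality of the Full Simplex}]\label{thm:asym}
Fix $k$, and let $\Theta_n\subset\simplex$ satisfy at least one of the following conditions:
\begin{itemize}
\item[(a)] $\inf_{\theta\in\Theta_n}m(\theta)\to\infty$;
\item[(b)] $R_\infty(\Theta_n,n)-\frac{k-2}{2}\ln n\to\infty$.
\end{itemize}
Then, for $-1<\lambda<\mu\le\infty$,
\begin{align}
\limsup_{n\to\infty}\{R_\mu(\Theta_n,n)-R_\lambda(\Theta_n,n)\}\le(k-1)[g(\lambda)-g(\mu)].\label{eq:asym}
\end{align}
For $\Theta_n=\simplex$, and for some sequence satisfying (a), the difference converges to the right side.
\end{thm}

Condition (a) holds for every fixed class bounded away from the faces of the simplex. Condition (b) holds for every fixed class with nonempty interior, and for every fixed infinite class of binary sources. The last assertion of the theorem, combined with the regret formula of \cite{XB00}, extends \eqref{eq:YAV} to the risk-seeking range $\lambda\in(-1,0)$. Applying \eqref{eq:asym} to the pairs $(0,\lambda)$ and $(\lambda,\infty)$ shows that the interpolation in \eqref{eq:YAV} is forced by its endpoints.

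\begin{cor}[\textit{Rigidity}]
Suppose that $\Theta_n$ satisfies (a) or (b), and that $R_\infty(\Theta_n,n)-R_0(\Theta_n,n)\to\frac{k-1}{2}$. Then, for every $\lambda\in(0,\infty)$,
\begin{align}
R_\lambda(\Theta_n,n)=R_\infty(\Theta_n,n)-(k-1)g(\lambda)+o(1).
\end{align}
\end{cor}

For the last theorem, let $N_x$ be Poisson with mean $x$, and define
\begin{align}
\beta_0=\min\{\beta>0:\ \E\ln(N_x+\beta)\ge\ln x\ \text{ for all }x>0\}.\label{eq:beta0}
\end{align}
This is Krichevskiy's constant for add-$\beta$ prediction \cite{Krichevskiy} (see also \cite{BG26}), whose value is $0.50922\ldots$. Our proof uses only the defining property \eqref{eq:beta0}.

\begin{thm}[\textit{Every Class and Every Blocklength}]\label{thm:finite}
For all $k\ge2$, $n\ge1$ and $\Theta\subset\simplex$,
\begin{align}
R_\infty(\Theta,n)-R_0(\Theta,n)&\le\min\{\e^{-\gamma}(k-1),\ \beta_0k\},\label{eq:fin0}\\
R_\infty(\Theta,n)-R_\lambda(\Theta,n)&\le(k-1)\Big[g(\lambda)+\frac{5}{3\lambda}\Big],\qquad\lambda\in(0,\infty).\label{eq:finl}
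\end{align}
Consequently, for every $\lambda\in[0,\infty)$,
\begin{align}
(k-1)g(\lambda)\le\sup_{n,\Theta}\{R_\infty(\Theta,n)-R_\lambda(\Theta,n)\}\le3(k-1)g(\lambda).\label{eq:three}
\end{align}
\end{thm}

Here $\e^{-\gamma}=0.5614\ldots$. At $\lambda=0$, the factor $3$ in \eqref{eq:three} improves to $1.13$, and to $1.02$ for large $k$. By \eqref{eq:finl}, it can be taken to tend to $1$ as $\lambda\to\infty$.

The bounds also apply to Campbell's criterion. Let $f_\lambda(\theta)$ be the distribution proportional to $(\theta_i^{1/(1+\lambda)})_i$. The change of variables in the proof of \cite[Theorem 1]{YAV} shows that the minimax Sundaresan divergence of $\Theta$, for $\lambda\in(0,\infty)$, is $R_\lambda(f_\lambda(\Theta),n)$. Hence it lies within $3(k-1)g(\lambda)$ of the explicit quantity \eqref{eq:shtarkov} for $f_\lambda(\Theta)$.

We have not determined the supremum in \eqref{eq:three} exactly. The obstacle is the behavior of letters with bounded expected counts. The same letters cause the gap between $\beta_0$ and $1/2$ in one-step prediction, which was closed by Braess and Sauer \cite{BS}. We expect, but do not prove, that the lower bound in \eqref{eq:three} is the true value.

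\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:gauss}}

We use Borell's theorem in the following form \cite{Borell,MOS}. Let $-\infty<q<p<1$ and $r=\sqrt{(1-p)/(1-q)}$. For measurable $F\ge0$, put $T_rF(z)=\E F(rz+\sqrt{1-r^2}\,Z)$. Then
\begin{align}
\|T_rF(Z)\|_q\ge\|F(Z)\|_p.\label{eq:borell}
\end{align}

\begin{prop}\label{prop:gauss}
Let $-1<\lambda<\mu\le\infty$ and
\begin{align}
\delta=\frac1{1+\lambda}-\frac1{1+\mu}.\label{eq:delta}
\end{align}
For every integrable $u\ge0$ on $\R^d$,
\begin{align}
D_{1+\mu}(\phi\|u*\phi_\delta)+d\,g(\mu)\le D_{1+\lambda}(\phi\|u)+d\,g(\lambda).\label{eq:smooth}
\end{align}
\end{prop}

\begin{IEEEproof}
Write $\alpha=1+\lambda$ and $F(z)=u(z/\sqrt\alpha)$. Since $\phi^\alpha=(2\pi)^{-d\lambda/2}\alpha^{-d/2}\phi_{1/\alpha}$,
\begin{align}
D_{1+\lambda}(\phi\|u)+d\,g(\lambda)=-\ln\|F(Z)\|_{-\lambda}-\frac d2\ln2\pi.\label{eq:ident}
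\end{align}
At $\lambda=0$ this follows directly from $\E\ln\phi(Z)=-\frac d2\ln(2\pi\e)$.

If $\mu<\infty$, take $p=-\lambda$ and $q=-\mu$ in \eqref{eq:borell}. Then $r^2=(1+\lambda)/(1+\mu)$, and
\begin{align}
T_rF(z)=\E\,u\Big(\frac{z}{\sqrt{1+\mu}}+\sqrt\delta\,Z\Big)=(u*\phi_\delta)\Big(\frac{z}{\sqrt{1+\mu}}\Big).
\end{align}
Applying \eqref{eq:ident} to $(\lambda,u)$ and to $(\mu,u*\phi_\delta)$ turns \eqref{eq:borell} into \eqref{eq:smooth}.

If $\mu=\infty$, then $\delta=1/\alpha$, and for every $y$,
\begin{align}
(u*\phi_\delta)(y)&=\E\Big[F(Z)\,\e^{\sqrt\alpha\,\langle y,Z\rangle-\alpha|y|^2/2}\Big]\\
&\ge\|F(Z)\|_{-\lambda}\,\Big\|\e^{\sqrt\alpha\,\langle y,Z\rangle-\alpha|y|^2/2}\Big\|_{\lambda/\alpha}\label{eq:rh}\\
&=\|F(Z)\|_{-\lambda}\,\e^{-|y|^2/2},
\end{align}
where \eqref{eq:rh} is the reverse H\"older inequality, or Jensen's inequality when $\lambda=0$. Together with \eqref{eq:ident}, this gives \eqref{eq:smooth}.
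\end{IEEEproof}

Convolution commutes with translations and preserves total mass. So \eqref{eq:smooth} holds with $\phi(\cdot-x)$ in place of $\phi$, for all $x$ at once, and \eqref{eq:gauss} follows.

For tightness, let $A_L=[0,L]^d$ and $A_L^+=[-\sqrt L,L+\sqrt L]^d$. Shtarkov's formula gives
\begin{align}
G_\infty(A_L)=d\ln\big(1+L/\sqrt{2\pi}\big)=G_\infty(A_L^+)+o(1).
\end{align}
The function $u(y)=\sup_{x\in A_L^+}\phi(y-x)$ has total mass $\exp G_\infty(A_L^+)$. For every $x\in A_L$,
\begin{align}
\frac{u(x+Z)}{\phi(Z)}\ge\exp\Big(\tfrac12|Z|^2-\tfrac12(|Z|-\sqrt L)_+^2\Big)\ge1.
\end{align}
The middle expression increases to $\e^{|Z|^2/2}$ as $L\to\infty$. By monotone or bounded convergence and \eqref{eq:chi}, $G_\lambda(A_L)\le G_\infty(A_L)-d\,g(\lambda)+o(1)$ for every finite $\lambda$. The opposite inequality is \eqref{eq:gauss} with $\mu=\infty$. Subtracting the resulting expansions at two orders completes the proof.\hfill\IEEEQED

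\subsection{Proof of Theorem~\ref{thm:asym} under Condition (a)}

From now on $d=k-1$. The bound \eqref{eq:asym} under (a) is an immediate consequence of the following discrete version of Proposition~\ref{prop:gauss}.

\begin{prop}\label{prop:kernel}
Let $-1<\lambda<\mu\le\infty$ and $\epsilon>0$. There are a number $m_0=m_0(k,\lambda,\mu,\epsilon)$ and, for each $n$, a Markov kernel $K$ on $\cM_n$ such that
\begin{align}
D_{1+\mu}(P_\theta\|KQ)\le D_{1+\lambda}(P_\theta\|Q)+d\,[g(\lambda)-g(\mu)]+\epsilon\label{eq:kernel}
\end{align}
for every distribution $Q$ on $\cM_n$ and every $\theta$ with $m(\theta)\ge m_0$.
\end{prop}

\begin{IEEEproof}
Let $\delta$ be as in \eqref{eq:delta}, and put $\kappa=d\,[g(\lambda)-g(\mu)]>0$. Choose $\eta\in(0,1/4)$ with $2\eta-\ln(1-2\eta)\le\epsilon$. With $B$ from Lemma~\ref{lem:global} in Appendix~\ref{app:global}, define
\begin{align}
K_1(t|s)=\frac{\delta^{-d/2}\,\nu(t)\,\e^{-\rho(t,s)^2/(2\delta)}}{N(s)},\qquad K_2(t|s)=\frac{\nu(t)\,\e^{-\rho(t,s)}}{B},\label{eq:K}
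\end{align}
where $N(s)$ makes $K_1$ stochastic. The kernel $K_2$ is substochastic. Let $K$ be any Markov kernel with $K\ge(1-\eta)K_1+\eta K_2$. The first component imitates Gaussian convolution. The second controls the effect of the mass that $Q$ places far from $n\theta$.

Fix $\theta$ with positive entries, and write $P=P_\theta$, $S\sim P$ and $\varrho(t)=\rho(t,n\theta)$. We may assume that $D_{1+\lambda}(P\|Q)$ is finite. Rescaling $Q$ shifts both sides of \eqref{eq:kernel} equally, so we may assume that this divergence is zero. With $f=Q/P$ and $h=KQ/P$, we then have $\|f(S)\|_{-\lambda}=1$, and we must show that
\begin{align}
\|h(S)\|_{-\mu}\ge\e^{-\kappa-\epsilon}.\label{eq:goal}
\end{align}
Fix $r\in(0,1)$ with $r>-\lambda$. The constants $A_0,A_1,a,C_1,C_2$ below depend only on $k,\lambda,\mu,\eta$ and $r$.

\emph{Step 1: Bounds that hold everywhere.} Let $A=\E[f(S)\e^{-\varrho(S)}]=\sum_sQ(s)\e^{-\varrho(s)}$. By monotonicity of power means, H\"older's inequality and \eqref{eq:expmom},
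\begin{align}
1\le\E f(S)^r\le A^r\big(\E\,\e^{r\varrho(S)/(1-r)}\big)^{1-r}\le C_1A^r.\label{eq:holder}
\end{align}
Hence $A\ge A_0:=C_1^{-1/r}$. The triangle inequality for $\rho$ and \eqref{eq:hell} give
\begin{align}
h(t)\ge\frac{\eta K_2Q(t)}{P(t)}\ge\frac{\eta A}{B}\,\frac{\nu(t)}{P(t)}\,\e^{-\varrho(t)}\ge\frac{\eta A}{B}\,\e^{\varrho(t)^2/4-\varrho(t)}\ge\frac{\eta A}{\e B}.\label{eq:floor}
\end{align}
If $A\ge A_1:=\e B/\eta$, then $h\ge1$ and \eqref{eq:goal} holds. We assume henceforth that $A_0\le A\le A_1$. Then $\E f(S)^r\le C_1A_1^r$ and $h\ge\eta A_0/(\e B)$.

\emph{Step 2: Passage to the Gaussian model.} We use the space $E_\theta$, the cells $C_t$ of volume $v$, and the set $\cB_L$ of Appendix~\ref{app:local}. The radius $L$ is a large constant, and $o(1)$ refers to $m(\theta)\to\infty$ with $L$ fixed. By Lemma~\ref{lem:local}, $S$ can be coupled with a standard Gaussian vector $Y$ on $E_\theta$ so that the event
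\begin{align}
\cE=\{S\in\cB_L,\ Y\in C_S\}
\end{align}
has probability as close to one as we wish, if first $L$ and then $m_0$ are large enough. Define
\begin{align}
u(y)=\phi(y)\Big(a+\sum_{s\in\cB_L}f(s)1\{y\in C_s\}\Big),\qquad a=\frac{\eta A_0}{B}\,\e^{-(1+\delta)/2}.
\end{align}
The ratio $u(Y)/\phi(Y)$ is always at least $a$, and on $\cE$ it is at least $f(S)$. Lemma~\ref{lem:trunc} in Appendix~\ref{app:trunc} therefore yields $\|u(Y)/\phi(Y)\|_{-\lambda}\ge\e^{-\eta}$. By Proposition~\ref{prop:gauss}, the function $W=(u*\phi_\delta)/\phi$ satisfies
\begin{align}
\|W(Y)\|_{-\mu}\ge\e^{-\kappa-\eta}.\label{eq:W}
\end{align}

\emph{Step 3: Comparison of $W$ with $h$.} Let $t\in\cB_L$ and $y\in C_t$. We have
\begin{align}
W(y)=a\,\frac{\phi_{1+\delta}(y)}{\phi(y)}+\frac1{\phi(y)}\sum_{s\in\cB_L}f(s)\int_{C_s}\phi(y')\phi_\delta(y-y')\,\dd y'.\label{eq:split}
\end{align}
Since $|y|^2/(2(1+\delta))\ge|y|-(1+\delta)/2$, the first term is at most
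\begin{align}
\frac{\eta A_0}{B}\,\e^{|y|^2/2-|y|}\le(1+o(1))\,\frac{\eta K_2Q(t)}{P(t)},
\end{align}
by Lemma~\ref{lem:local} and the second inequality in \eqref{eq:floor}. For $s\in\cB_L$, Lemma~\ref{lem:local} also gives
\begin{align}
\int_{C_s}\phi(y')\phi_\delta(y-y')\,\dd y'&=(1+o(1))\,P(s)\,(2\pi\delta)^{-d/2}\e^{-\rho(t,s)^2/(2\delta)}\\
&\le(1+o(1))\,P(s)\,K_1(t|s)/v.
\end{align}
As $v\phi(y)=(1+o(1))P(t)$, the second term in \eqref{eq:split} is at most $(1+o(1))K_1Q(t)/P(t)$. These error terms do not depend on $Q$. Thus, for large $m_0$,
\begin{align}
h(t)\ge(1-2\eta)W(y),\qquad t\in\cB_L,\ y\in C_t.\label{eq:compare}
\end{align}

\emph{Step 4: Return to the discrete model.} Suppose that $\mu=\infty$. For $t\in\cB_L$, \eqref{eq:W} and \eqref{eq:compare} give $h(t)\ge(1-2\eta)\e^{-\kappa-\eta}$. For $t\notin\cB_L$, \eqref{eq:floor} gives $h(t)\ge1$ if $L$ is large. So \eqref{eq:goal} holds.

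Suppose that $\mu<\infty$. By the triangle inequality and Lemma~\ref{lem:local},
\begin{align}
\E\big[W(Y)\e^{-|Y|}\big]\le\E\big[\e^{\sqrt\delta|Z|}\big]\int u(y)\e^{-|y|}\,\dd y\le\E\big[\e^{\sqrt\delta|Z|}\big](a+2A_1).
\end{align}
H\"older's inequality, used as in \eqref{eq:holder}, then gives $\E W(Y)^r\le C_2$. Apply Lemma~\ref{lem:trunc} with $X=(1-2\eta)W(Y)$ and $X'=h(S)$, noting that $X'\ge X$ on $\cE$ by \eqref{eq:compare}. With \eqref{eq:W}, we obtain
\begin{align}
\|h(S)\|_{-\mu}\ge(1-2\eta)\e^{-\kappa-2\eta},
\end{align}
which implies \eqref{eq:goal}. In both uses of Lemma~\ref{lem:trunc} the constants are independent of $L$, so the required probability of $\cE$ can be fixed before $L$ and $m_0$ are chosen.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:asym} under Condition (b), and of Tightness}

Let $\omega_n=n^{-(k-2)/2}\exp R_\infty(\Theta_n,n)$ and $m_n=\min\{\omega_n,n/(4k)\}$. Both tend to infinity. Put
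\begin{align}
\Theta_n'=\{\theta\in\Theta_n:m(\theta)\ge m_n\}.
\end{align}
By \eqref{eq:layer}, the Shtarkov sum of $\Theta_n\setminus\Theta_n'$ is $O(\sqrt{m_n}\,n^{(k-2)/2})=o(\exp R_\infty(\Theta_n,n))$. Hence $\Theta_n'$ is eventually nonempty, and $R_\infty(\Theta_n',n)=R_\infty(\Theta_n,n)+o(1)$.

Since $\Theta_n'$ satisfies (a), we have $R_\infty(\Theta_n',n)\le R_\mu(\Theta_n',n)+O(1)$ for each $\mu\in(-1,\infty]$. The Shtarkov sum of $\Theta_n\setminus\Theta_n'$ is therefore also $o(\exp R_\mu(\Theta_n',n))$. Using \eqref{eq:subadd} and $R_\mu\le R_\infty$, we conclude that
\begin{align}
R_\mu(\Theta_n,n)=R_\mu(\Theta_n',n)+o(1),\qquad\mu\in(-1,\infty].\label{eq:reduce}
\end{align}
So \eqref{eq:asym} for $\Theta_n$ follows from \eqref{eq:asym} for $\Theta_n'$.

For tightness, take $\Theta_n=\simplex$, which satisfies (b) by \cite{XB00}. The measure $\nu$ has total mass $\exp R_\infty(\simplex,n)$. Fix a finite $\lambda$ and $\eta\in(0,1)$, and use the coupling of Lemma~\ref{lem:local}. The variable $X'=\nu(S)/P_\theta(S)$ is always at least $1$. On $\cE$ it is at least $X=(1-\eta)\e^{|Y|^2/2}$ once $m(\theta)$ is large. Moreover, $\E X^r\le(1-r)^{-d/2}$ for $0<r<1$. Lemma~\ref{lem:trunc} and \eqref{eq:chi} give
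\begin{align}
D_{1+\lambda}(P_\theta\|\nu)\le-d\,g(\lambda)+\eta-\ln(1-\eta)
\end{align}
for all $\theta\in\Theta_n'$ and all large $n$. Since $\eta$ is arbitrary, \eqref{eq:reduce} yields
\begin{align}
R_\lambda(\simplex,n)\le R_\infty(\simplex,n)-d\,g(\lambda)+o(1).
\end{align}
The opposite inequality is \eqref{eq:asym} with $\mu=\infty$. Subtracting the expansions at two orders shows that the bound is attained by $\simplex$. By \eqref{eq:reduce}, it is also attained by $\Theta_n'$.\hfill\IEEEQED

\subsection{Proof of \eqref{eq:fin0} in Theorem~\ref{thm:finite}}

The new code draws a count vector from the old one, estimates the source from it, and generates a fresh string from the estimate. Suppose that $b:\{0,\dots,n\}\to(0,\infty)$ and $c\ge0$ satisfy
\begin{align}
\E\ln b(J)&\ge\ln x\qquad\text{for }J\sim\mathrm{Bin}(n,x),\ x\in(0,1],\label{eq:b1}\\
\sum_{i=1}^kb(s_i)&\le1+\frac cn\qquad\text{for }s\in\cM_n.\label{eq:b2}
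\end{align}
Given a distribution $Q$ on $\cM_n$, let
\begin{align}
Q'(t)=\e^{-c}\sum_sQ(s)\binom{n}{t_1\cdots t_k}\prod_{i=1}^kb(s_i)^{t_i}.
\end{align}
By \eqref{eq:b2}, its total mass is at most one. Let $P_\theta(t)>0$ and $S\sim P_\theta$. Jensen's inequality and \eqref{eq:b1} give
\begin{align}
c+\ln Q'(t)&\ge\E\ln\frac{Q(S)}{P_\theta(S)}+\ln\binom{n}{t_1\cdots t_k}+\sum_it_i\,\E\ln b(S_i)\\
&\ge-D(P_\theta\|Q)+\ln P_\theta(t).
\end{align}
Thus $D_\infty(P_\theta\|Q')\le D(P_\theta\|Q)+c$ for every $\theta$, and so $R_\infty\le R_0+c$ for every class. It remains to choose $b$.

First take $b(s)=\exp(H_s-H_n)$. Then \eqref{eq:b1} holds by Lemma~\ref{lem:harm}(i) in Appendix~\ref{app:harm}. By Lemma~\ref{lem:harm}(ii), $b$ is convex, so $\sum_ib(s_i)$ is largest at $s=(n,0,\dots,0)$. There it equals $1+(k-1)\e^{-H_n}$. Since $H_n\ge\ln n+\gamma$, \eqref{eq:b2} holds with $c=\e^{-\gamma}(k-1)$.

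Next take $b(s)=(s+\beta_0)/n$, which satisfies \eqref{eq:b2} with $c=\beta_0k$. A concave function $\varphi$ on $\Z_+$ obeys $\varphi(j)\le\varphi(0)+j(\varphi(1)-\varphi(0))$. Replacing a Bernoulli variable by a Poisson variable with the same mean therefore cannot increase the expectation of $\varphi$. Making this replacement for the $n$ summands of $J$, one at a time, gives
\begin{align}
\E\ln(J+\beta_0)\ge\E\ln(N_{nx}+\beta_0)\ge\ln(nx),
\end{align}
which is \eqref{eq:b1}.\hfill\IEEEQED

\subsection{Proof of \eqref{eq:finl} and \eqref{eq:three} in Theorem~\ref{thm:finite}}

Now the new code keeps each letter with probability $p=\lambda/(1+\lambda)$ and redraws the others by Laplace's rule. Let $q=1-p$. The law of the retained counts is
\begin{align}
V_t(j)=\prod_{i=1}^k\binom{t_i}{j_i}p^{j_i}q^{t_i-j_i}.
\end{align}
Write $l=\sum_ij_i$, and let $\pi$ be the $\mathrm{Bin}(n,p)$ distribution. For a distribution $Q$ on $\cM_n$, put $\bar Q=\sum_tQ(t)V_t$. In particular, $\bar P_\theta(j)=\pi(l)P_\theta^{(l)}(j)$. Also let
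\begin{align}
w(j)=\sum_{t\in\cM_n}V_t(j)=\binom{n+k-1}{l+k-1}p^lq^{n-l}\le\pi(l)\Big(\frac{n+1}{l+1}\Big)^{k-1}.\label{eq:w}
\end{align}
Then $Q'(t)=\sum_j\bar Q(j)V_t(j)/w(j)$ is a distribution on $\cM_n$.

Fix $\theta$ and $t$ with $P_\theta(t)>0$. Let $\tau=t/n$, $J\sim V_t$, $M=\sum_iJ_i$ and $U=D(V_t\|\bar P_\tau)$. Since $\E J=pt$,
\begin{align}
D(V_t\|\bar P_\theta)=U+p\ln\frac{\nu(t)}{P_\theta(t)}.\label{eq:pyth}
\end{align}
By data processing and Jensen's inequality,
\begin{align}
\lambda D_{1+\lambda}(P_\theta\|Q)\ge\ln\sum_j\bar P_\theta(j)^{1+\lambda}\bar Q(j)^{-\lambda}\ge\lambda D(V_t\|\bar Q)-(1+\lambda)D(V_t\|\bar P_\theta).\label{eq:var}
\end{align}
The last step is one half of the variational formula for R\'enyi divergence \cite{Shayevitz,vEH}. Another application of Jensen's inequality gives
\begin{align}
\ln Q'(t)\ge-D(V_t\|\bar Q)+\E\ln\frac{V_t(J)}{w(J)}.\label{eq:jen}
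\end{align}
From \eqref{eq:w} and $\E\frac{n+1}{M+1}\le\frac1p$, we have $\E\ln\frac{w(J)}{\pi(M)}\le(k-1)\ln\frac1p$. Combining this with \eqref{eq:pyth}--\eqref{eq:jen},
\begin{align}
\ln\frac{P_\theta(t)}{Q'(t)}\le D_{1+\lambda}(P_\theta\|Q)+\frac Up-\E\ln\frac{V_t(J)}{\pi(M)\nu(t)}+(k-1)\ln\frac1p.\label{eq:mid}
\end{align}

The hypergeometric identity
\begin{align}
\frac{V_t(j)}{\pi(l)}=\frac{P_\tau^{(l)}(j)\,P_\tau^{(n-l)}(t-j)}{\nu(t)}
\end{align}
shows that
\begin{align}
U=\E\ln\frac{P_\tau^{(n-M)}(t-J)}{\nu(t)},\qquad \E\ln\frac{V_t(J)}{\pi(M)\nu(t)}=U+U',\label{eq:U}
\end{align}
where $U'=\E\ln(P_\tau^{(M)}(J)/\nu(t))$. The quantity $U'$ is $U$ with $p$ and $q$ interchanged. It is thus a relative entropy, and $U'\ge0$. Since $1/p=1+1/\lambda$, \eqref{eq:mid} implies
\begin{align}
\ln\frac{P_\theta(t)}{Q'(t)}\le D_{1+\lambda}(P_\theta\|Q)+\frac{U+k-1}{\lambda}.\label{eq:mid2}
\end{align}

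It remains to bound $U$. Let $\sigma(x)=\ln(x!\,\e^xx^{-x})$ with $\sigma(0)=0$, so that $\ln\nu(t)=\sigma(n)-\sum_i\sigma(t_i)$. Put $J'=t-J$ and $M'=n-M$. Bounding the likelihood in \eqref{eq:U} by its maximum over $\tau$ gives
\begin{align}
U\le\sum_{i=1}^k\E[\sigma(t_i)-\sigma(J_i')]-\E[\sigma(n)-\sigma(M')].\label{eq:U2}
\end{align}
Write $\sigma(x)=\frac12H_x+\zeta(x)$, and treat the two parts separately.

We have $J_i'\sim\mathrm{Bin}(t_i,q)$ and $M'\sim\mathrm{Bin}(n,q)$. By Lemma~\ref{lem:harm}(i), each $\E[H_{t_i}-H_{J_i'}]$ is at most $\E[H_n-H_{M'}]\le\ln(1/q)$. Hence the harmonic part of \eqref{eq:U2} is at most $\frac{k-1}{2}\ln(1+\lambda)$.

By Lemma~\ref{lem:harm}(iii), $\zeta(M')\le\sum_i\zeta(J_i')$. Indeed, equality holds if at most one $J_i'$ is positive, and otherwise the right side is at least $1$. So the remaining part of \eqref{eq:U2} is at most $\sum_i\zeta(t_i)-\zeta(n)\le\frac23(k-1)$.

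Substituting these two bounds into \eqref{eq:mid2}, we obtain
\begin{align}
D_\infty(P_\theta\|Q')\le D_{1+\lambda}(P_\theta\|Q)+(k-1)\Big[g(\lambda)+\frac5{3\lambda}\Big]
\end{align}
for every $\theta$, which proves \eqref{eq:finl}.

The lower bound in \eqref{eq:three} is attained in the limit by $\simplex$. For the upper bound, note that $g$ is decreasing and that $\ln5.5>1.70$. If $\lambda\le4.5$, use \eqref{eq:fin0}, $R_\lambda\ge R_0$, and $3g(4.5)>0.566>\e^{-\gamma}$. If $\lambda\ge4.5$, use \eqref{eq:finl} and $\frac5{3\lambda}\le2g(\lambda)$.\hfill\IEEEQED

\appendices

\section{Uniform Bounds on Multinomial Probabilities}\label{app:global}

\begin{lem}\label{lem:global}
There is a constant $B$, depending only on $k$, such that for all $n$, all $\theta\in\simplex$ and all $b\ge0$,
\begin{align}
P_\theta(t)&\le\nu(t)\,\e^{-\rho(t,n\theta)^2/4},\label{eq:hell}\\
\sum_t\nu(t)\,\e^{-\rho(t,n\theta)}&\le B,\label{eq:mass}\\
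\sum_tP_\theta(t)\,\e^{b\rho(t,n\theta)}&\le B\,\e^{(b+1)^2}.\label{eq:expmom}
\end{align}
Furthermore, for $1\le m\le n/(4k)$,
\begin{align}
\sum_t\ \sup_{\theta:\,m(\theta)<m}P_\theta(t)\le B\sqrt m\;n^{(k-2)/2}.\label{eq:layer}
\end{align}
\end{lem}

\begin{IEEEproof}
We have $P_\theta(t)=\nu(t)\exp(-nD(t/n\|\theta))$. So \eqref{eq:hell} follows from $x\ln x-x+1\ge(\sqrt x-1)^2$.

Stirling's bounds give $n!\,\e^nn^{-n}\le\e\sqrt n$ and $x^x\e^{-x}/x!\le(x+1)^{-1/2}$ for $x\in\Z_+$. Every $t\in\cM_n$ has a coordinate $t_j\ge n/k$, and for that $j$,
\begin{align}
\nu(t)\le\e\sqrt k\prod_{i\ne j}(t_i+1)^{-1/2}.\label{eq:nu}
\end{align}
The coordinates other than $t_j$ determine $t$. Also, for every integer $l\ge0$,
\begin{align}
\sum_{l^2\le x<(l+1)^2}(x+1)^{-1/2}\le3.\label{eq:block}
\end{align}
Since $\rho(t,n\theta)\ge\frac2k\sum_i|\sqrt{t_i}-\sqrt{n\theta_i}|$, the sum in \eqref{eq:mass} is at most
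\begin{align}
\e\,k^{3/2}\Big(\sup_{y\ge0}\sum_{x\in\Z_+}(x+1)^{-1/2}\,\e^{-\frac2k|\sqrt x-y|}\Big)^{k-1}.
\end{align}
This is finite by \eqref{eq:block}. Next, \eqref{eq:expmom} follows from \eqref{eq:hell}, \eqref{eq:mass}, and $(b+1)\rho-\rho^2/4\le(b+1)^2$.

For \eqref{eq:layer}, it suffices by symmetry to treat the sources with $n\theta_1<m$. For these, \eqref{eq:hell} gives $P_\theta(t)\le\nu(t)\exp(-(\sqrt{t_1}-\sqrt m)_+^2)$. Split the sum according to $j$ in \eqref{eq:nu}. If $j\ne1$, then by \eqref{eq:block} the sum over $t_1$ contributes a factor $O(\sqrt m)$, and each of the other $k-2$ free coordinates contributes $O(\sqrt n)$. If $j=1$, then $t_1\ge n/k\ge4m$, and the contribution is $O(n^{(k-1)/2}\e^{-n/(4k)})=O(1)$.
\end{IEEEproof}

\section{Local Gaussian Approximation}\label{app:local}

For $\theta$ with positive entries, let $E_\theta=\{y\in\R^k:\sum_i\sqrt{\theta_i}\,y_i=0\}$. This is a Euclidean space of dimension $d=k-1$. The map
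\begin{align}
z(x)=\Big(\frac{x_i-n\theta_i}{\sqrt{n\theta_i}}\Big)_{i=1}^k
\end{align}
sends the hyperplane $\sum_ix_i=n$ onto $E_\theta$. As $t$ ranges over the integer points of that hyperplane, the cells
\begin{align}
C_t=\Big\{z(t+w):\ w_1,\dots,w_{k-1}\in[0,1),\ \sum_{i=1}^kw_i=0\Big\}
\end{align}
tile $E_\theta$. Each $C_t$ lies within distance $k/\sqrt{m(\theta)}$ of $z(t)$. Its Gram matrix is $1/n$ times the Fisher information matrix, whose determinant is $1/\prod_i\theta_i$. Hence its volume is
\begin{align}
v=\frac{\sqrt n}{\prod_{i=1}^k\sqrt{n\theta_i}}.
\end{align}
Let $\cB_L=\{t\in\cM_n:\rho(t,n\theta)\le L\}$.

\begin{lem}\label{lem:local}
Fix $L>1$ and $\delta>0$. As $m(\theta)\to\infty$, the following hold uniformly over $n$, $\theta$, $s,t\in\cB_L$, $y\in C_t$ and $y'\in C_s$:
\begin{align}
\nu(t)&=(1+o(1))(2\pi)^{-d/2}v,& P_\theta(t)&=(1+o(1))\,v\,\phi(y),\label{eq:loc1}\\
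\rho(t,s)&=|y-y'|+o(1),& \rho(t,n\theta)&=|y|+o(1).\label{eq:loc2}
\end{align}
The normalizer in \eqref{eq:K} satisfies $N(s)\le1+o(1)$. Moreover, $S\sim P_\theta$ can be coupled with a standard Gaussian vector $Y$ on $E_\theta$ so that
\begin{align}
\Prob[S\in\cB_L,\ Y\in C_S]\ge\Prob[|Z|\le L-1]-o(1).\label{eq:couple}
\end{align}
\end{lem}

\begin{IEEEproof}
For $t\in\cB_L$ we have $|\sqrt{t_i/(n\theta_i)}-1|\le L/(2\sqrt{m(\theta)})$. So $t_i/(n\theta_i)\to1$ and $\min_it_i\to\infty$. It follows that
\begin{align}
2(\sqrt{t_i}-\sqrt{n\theta_i})=z_i(t)+o(1),\qquad nD(t/n\|\theta)=\tfrac12|z(t)|^2+o(1).
\end{align}
These relations, Stirling's formula, and the vanishing size of the cells give \eqref{eq:loc1} and \eqref{eq:loc2}.

In the same way, an integer point with $|z(t)|\le L-\frac12$ belongs to $\cB_L$ once $m(\theta)$ is large. The cells indexed by $\cB_L$ therefore cover $\{|y|\le L-1\}$. A maximal coupling of $S$ with the index of the cell containing $Y$ makes the left side of \eqref{eq:couple} equal to $\sum_{t\in\cB_L}\min\{P_\theta(t),\int_{C_t}\phi\}$. Now \eqref{eq:couple} follows from \eqref{eq:loc1}.

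Finally, apply \eqref{eq:loc1} and \eqref{eq:loc2} with the parameter $s/n$ and a radius $L'$. The terms of $N(s)$ with $\rho(t,s)\le L'$ sum to at most $(1+o(1))\int\phi_\delta=1+o(1)$. By \eqref{eq:mass}, the others sum to at most $B\delta^{-d/2}\sup_{x>L'}\e^{x-x^2/(2\delta)}$. This tends to zero as $L'\to\infty$.
\end{IEEEproof}

\section{Stability of Power Means}\label{app:trunc}

\begin{lem}\label{lem:trunc}
Let $0<r<1$, $-\infty<p<r$, and $a,C,\eta>0$. There exists $\xi>0$ such that any jointly distributed $X\ge0$ and $X'\ge a$ with $\E X^r\le C$ and $\Prob[X'<X]\le\xi$ satisfy
\begin{align}
\|X'\|_p\ge\e^{-\eta}\|X\|_p.
\end{align}
\end{lem}

\begin{IEEEproof}
Let $X_1=\max\{X,a\}$. Let $X_2$ equal $X_1$ on $\{X'\ge X\}$ and equal $a$ elsewhere. Then $X\le X_1$ and $X_2\le X'$, so it is enough to compare $X_1$ with $X_2$. Their $p$-means both lie in the interval $[a,(C+a^r)^{1/r}]$.

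Put $\varphi(x)=x^p/p$, or $\varphi(x)=\ln x$ if $p=0$, and choose $r'$ with $\max\{p,0\}<r'<r$. For some $C'$ we have $\varphi(x)-\varphi(a)\le C'x^{r'}$ for all $x\ge a$. By H\"older's inequality,
\begin{align}
0\le\varphi(\|X_1\|_p)-\varphi(\|X_2\|_p)&=\E[(\varphi(X_1)-\varphi(a))1\{X'<X\}]\\
&\le C'(C+a^r)^{r'/r}\xi^{1-r'/r}.
\end{align}
On the above interval $\varphi'$ is bounded away from zero, so the claim holds for small $\xi$.
\end{IEEEproof}

\section{Properties of Harmonic Numbers}\label{app:harm}

\begin{lem}\label{lem:harm}
The following statements hold.
\begin{itemize}
\item[(i)] If $J\sim\mathrm{Bin}(s,x)$ with $x\in(0,1]$, then $H_s-\E H_J$ is nondecreasing in $s$ and is at most $\ln(1/x)$.
\item[(ii)] The sequence $\exp H_s$, $s\in\Z_+$, is convex.
\item[(iii)] The sequence $\zeta(s)=\ln(s!\,\e^ss^{-s})-\frac12H_s$ is nondecreasing, with $\zeta(0)=0$, $\zeta(1)=\frac12$ and $\zeta(s)<\frac23$.
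\end{itemize}
\end{lem}

\begin{IEEEproof}
(i) From $H_s=\int_0^1\frac{1-(1-y)^s}{y}\,\dd y$ and $\E(1-y)^J=(1-xy)^s$, we get
\begin{align}
H_s-\E H_J=\int_x^1\frac{1-(1-y)^s}{y}\,\dd y,
\end{align}
which gives both claims.

(ii) We have $H_s=\psi(s+1)+\gamma$, where $\psi$ is the digamma function, so the claim follows from the known convexity of $\e^\psi$. For completeness, let $\chi=(\psi')^2+\psi''$. Then
\begin{align}
\chi(x)-\chi(x+1)=\frac2{x^2}\Big(\psi'(x)-\frac1x-\frac1{2x^2}\Big)>0,
\end{align}
by the trapezoidal bound applied to $\psi'(x)=\sum_{j\ge0}(x+j)^{-2}$. As $\chi(x)\to0$ at infinity, $\chi$ is positive.

(iii) The two values are immediate. For $s\ge1$,
\begin{align}
\zeta(s+1)-\zeta(s)=s\Big[\frac12\Big(\frac1s+\frac1{s+1}\Big)-\ln\Big(1+\frac1s\Big)\Big]\ge0,
\end{align}
again by the trapezoidal bound. By Stirling's formula, $\zeta(s)\to\frac12(\ln2\pi-\gamma)=0.630\ldots$.
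\end{IEEEproof}

\end{document}
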